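# f-Divergence Bounds for Domain Adaptation from Few Target Samples: Theory and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds for unsupervised domain adaptation use unlabeled target data to measure the shift between domains. The $f$-divergence bound of Acuna et al. (2021) and its refinements pay for this measurement with a Rademacher complexity on the target sample. For a class of dimension $N$, they can therefore be vacuous until about $N$ target points have been seen. We derive a bound that contains the finite-sample bound of Acuna et al. as a special case. Given a large source sample, any $N$-dimensional linear part of the class costs only about $\sqrt N$ target points in our bound. It is valid for all pairs of domains, and one statistic serves all the usual $f$-divergences. We prove that it is minimax optimal for each of them, up to logarithmic factors. For classifiers on $N$ points, we also find the exact limit of the best possible bound between consecutive sample sizes $N^{1/2},N^{2/3},N^{3/4},\dots$. In the first of these ranges, that limit is our Pearson $\chi^2$ bound, including its constant.

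## 1. Introduction

A model is often trained on a large labeled dataset and then deployed in a domain from which only a few unlabeled examples are available. A generalization bound is useful in this setting only if those few examples suffice to evaluate it.

Following Ben-David et al. (2010) and Mansour et al. (2009), most bounds control the target risk by the source risk, a discrepancy between the domains, and the risk of an ideal joint hypothesis. Acuna et al. (2021) built the discrepancy from a general $f$-divergence. Wang & Mao (2024) sharpened it with a better variational formula and with the localization of Zhang et al. (2020). These works estimate the discrepancy by uniform convergence on the target sample. Their bounds thus require roughly as many unlabeled target points as supervised learning would require labeled ones.

Distribution testing suggests that this is wasteful. A distribution on $N$ points can be tested against a known reference with about $\sqrt N$ samples, even when a small $\chi^2$ deviation must be tolerated (Paninski, 2008; Acharya et al., 2015). An adaptation bound needs more than such a test. It must handle a function class on an arbitrary input space, work with an unknown source, and return an accurate number when the domains really differ.

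**Contributions.** We prove a generalization bound in which the target Rademacher complexity is charged only to the part of the class outside a chosen linear space of dimension $N$ (Theorem 2). With $m$ target points, the linear part costs $N^{1/4}/\sqrt m$ in place of $\sqrt{N/m}$. For high-dimensional smoothness classes, this squares the target rate (Corollary 2). We then determine, up to logarithms, what can be certified under each $f$-divergence (Theorem 3). Finally, we identify the exact limit of the best bound for every bounded profile of the density ratio (Theorem 4).

## 2. Preliminaries

Let $P$ and $Q$ be the source and target distributions on $\mathcal X$, with labeling functions $f_s$ and $f_t$. We write $\mu g=\int g\,d\mu$. The loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ is symmetric and satisfies the triangle inequality, and $\ell(h,h')$ denotes the function $x\mapsto\ell(h(x),h'(x))$. The risks are $R_S(h)=P\ell(h,f_s)$ and $R_T(h)=Q\ell(h,f_t)$. For a hypothesis class $\mathcal H$, the ideal joint risk is $\lambda^*=\min_{h^*\in\mathcal H}\{R_S(h^*)+R_T(h^*)\}$.

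We observe $n$ labeled i.i.d. source points, with empirical measure $\hat P$ and empirical risk $\hat R_S$. Independently, we observe $2m$ unlabeled i.i.d. target points, with empirical measure $\hat Q$. The Rademacher complexities on the two samples are $\mathfrak R_S$ and $\mathfrak R_T$. All suprema are assumed measurable.

**Divergences.** Let $\phi$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$. Then $D_\phi(Q\|P)=\int p\,\phi(q/p)$, with the usual limiting conventions where a density vanishes. Subtracting a multiple of $x-1$, we take $\phi\ge0$.

**Definition 1 (regular divergence).** We call $\phi$ *regular* if, for some $c,C>0$, we have $\phi(x)\ge c(x-1)^2$ on $[0,2]$ and $\phi(x)\le Cx^2$ on $[2,\infty)$. For $M\ge2$, set
$$\omega_\phi(M)=\max_{2\le x\le M}\frac{x^2}{\phi(x)}.$$

*Table 1. Regular divergences.*

| Divergence | Growth of $\phi(x)$ | Order of $\omega_\phi(M)$ |
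|---|---|---|
| Pearson $\chi^2(Q\Vert P)$ | $x^2$ | $1$ |
| Power divergence, $1<\gamma<2$ | $x^\gamma$ | $M^{2-\gamma}$ |
| Kullback–Leibler | $x\log x$ | $M/\log M$ |
| Jensen–Shannon, squared Hellinger, TV, reverse KL, $\chi^2(P\Vert Q)$ | $x$ | $M$ |

## 3. Skewed Discrepancies and Generalization Bounds

We begin with the result to be improved.

**Theorem 1 (Acuna et al., 2021, Theorems 2 and 3).** *Suppose $[0,1]\subset\operatorname{dom}\phi^*$, where $\phi^*$ is the convex conjugate, and let*
$$D^\phi_{h,\mathcal H}(P\|Q)=\sup_{h'\in\mathcal H}|P\ell(h,h')-Q\phi^*(\ell(h,h'))|.$$
*Then $R_T(h)\le R_S(h)+D^\phi_{h,\mathcal H}(P\|Q)+\lambda^*$. If $\phi^*$ is $\Lambda$-Lipschitz and both samples have size $n$, then with probability at least $1-\delta$,*
$$R_T(h)\le\hat R_S(h)+D^\phi_{h,\mathcal H}(\hat P\|\hat Q)+\hat\lambda^*+6\mathfrak R_S(\ell\circ\mathcal H)+2(1+\Lambda)\mathfrak R_T(\ell\circ\mathcal H)+5\sqrt{\tfrac{\log(1/\delta)}{2n}}.$$
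*Here $\ell\circ\mathcal H=\{\ell(h,h'):h,h'\in\mathcal H\}$, and $\hat\lambda^*$ is the empirical joint risk of the ideal joint hypothesis.*

Take for $\mathcal H$ all binary classifiers on $N$ points, with $P$ uniform and $\chi^2(Q\|P)$ bounded. If $m=o(N)$, almost all target points appear only once. Then $\mathfrak R_T\to1/2$ and the bound is vacuous, however large the source sample is. Localization does not remove this term: for $f_s=0$, hypotheses of source risk at most $a$ shatter every set of at most $aN$ points.

### 3.1 Measuring discrepancy from few target points

Let $V$ be an $N$-dimensional linear space of bounded measurable functions that contains the constants.

**Definition 2 (skewed discrepancy).** For $\beta\ge0$, let
$$\chi_{\beta,V}=\sup\{(Q-P)v:\ v\in V,\ (P+\beta Q)v^2\le1\},\qquad \chi_\beta^2=\int\frac{(q-p)^2}{p+\beta q}.$$

The quantity $\chi_\beta^2$ is a known $f$-divergence, generated by $\phi_\beta(x)=(x-1)^2/(1+\beta x)$ (Györfi & Vajda, 2001; Yamada et al., 2013). At $\beta=0$ it is Pearson's $\chi^2(Q\|P)$. We will let the sample size set the skew, with $\beta$ roughly $m/N$.

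**Lemma 1 (comparison).** *We have $\chi_{\beta,V}\le\chi_\beta\le\chi_0$ and $\chi_{\beta,V}\le\chi_{0,V}$. For regular $\phi$ and $0<\beta\le1/2$,*
$$\chi_\beta^2\le C_\phi\,\omega_\phi(1/\beta)\,D_\phi(Q\|P).$$
*Moreover, $\omega_\phi(tM)\le t\,\omega_\phi(M)$ for $t\ge1$.*

**The estimator.** Fix $\epsilon\in(0,1/2]$ and $\delta\in(0,1/3]$, and put
$$n_0=\frac{4N}{\epsilon^3}\log\frac N\delta,\quad \beta=\min\Big\{\epsilon,\frac m{n_0}\Big\},\quad L=\frac{2N}\epsilon,\quad g=\Big\lceil4\log\frac1\delta\Big\rceil,\quad k=\Big\lfloor\frac mg\Big\rfloor,\quad \kappa=\frac{\sqrt N}k.$$
We assume $k\ge2$. Let $\pi$ be a probability measure with $v(x)^2\le2N\,\pi v^2$ for all $v\in V$ and all $x$. Such a measure exists and depends only on $V$ (Lemma 3).

1. Let $\hat Q_0$ be the empirical measure of the first $m$ target points. Choose a basis $\psi=(\psi_1,\dots,\psi_N)$ of $V$ that is orthonormal for $\mu=\hat P+\beta\hat Q_0+\epsilon\pi$.
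2. Form $g$ disjoint blocks of size $k$ from the other target points. For a vector-valued or matrix-valued function $Z$, let $\operatorname{est}(Z)$ be a median over the blocks of
$$\Big(\frac1{k(k-1)}\sum_{i\ne j}\langle Z(x_i),Z(x_j)\rangle\Big)_+^{1/2}.$$
3. Set $\bar s=2\operatorname{est}(\psi\psi^\top)+50L/k$ and $\hat\chi=\operatorname{est}(\psi-\hat P\psi)+7\sqrt{\bar s/k}$.

**Lemma 2 (estimation).** *Let $P$ and $Q$ be arbitrary. With probability at least $1-2\delta$, every $v\in V$ with $0\le v\le1$ satisfies*
$$|Qv-\hat Pv|\le\hat\chi\sqrt{\operatorname{Var}_{\hat P}(v)+2\epsilon}.\tag{3.1}$$
*If $n\ge n_0$, then with probability at least $1-4\delta$ we have both (3.1) and*
$$\hat\chi\le(1+\epsilon)\chi_{\beta,V}+35\sqrt{\kappa\Big(1+\frac{\chi_\beta}{\sqrt\epsilon}\Big)}+\frac{200\kappa}{\sqrt\epsilon}+5\sqrt{\frac{N\log(1/\delta)}{\epsilon n}}.\tag{3.2}$$

For fixed $\epsilon$ and $\delta$, the target error in (3.2) is governed by $\kappa\asymp\sqrt N/m$.

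### 3.2 Domain Adaptation: The Improved Bound

Let $\mathcal H_0$ be the set of classifiers for which a bound is wanted, for example $\mathcal H$ itself. Before seeing the data, split each disagreement function as
$$\ell(h,h')=v_{h,h'}+u_{h,h'},\qquad v_{h,h'}\in V,\quad 0\le v_{h,h'}\le\ell(h,h'),\qquad(h,h')\in\mathcal H_0\times\mathcal H.$$
The choice $v_{h,h'}=0$ is always available. Let $\mathcal U$ be the class of remainders $u_{h,h'}$, and put
$$\operatorname{Rem}(h)=\sup_{h'\in\mathcal H}(\hat Q-\hat P)u_{h,h'}+2\mathfrak R_T(\mathcal U)+\sup_{u\in\mathcal U}\|u\|_\infty\sqrt{\frac{\log(1/\delta)}{4m}}.$$

**Theorem 2 (generalization bound).** *For arbitrary domains, with probability at least $1-3\delta$, all $h\in\mathcal H_0$ and $h^*\in\mathcal H$ satisfy*
$$R_T(h)\le\hat R_S(h)+\hat\chi\sqrt{\hat\sigma^2+2\epsilon}+\big[\hat R_S(h^*)+R_T(h^*)\big]+\operatorname{Rem}(h).\tag{3.3}$$
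*Here*
$$\hat\sigma^2=\sup\{\operatorname{Var}_{\hat P}(v_{h,h'}):h'\in\mathcal H,\ \hat R_S(h')\le\hat R_S(h^*)\}\le\hat r(1-\hat r),$$
*with $\hat r=\min\{1/2,\hat R_S(h)+\hat R_S(h^*)\}$. If $n\ge n_0$, then $\hat\chi$ satisfies (3.2) with probability at least $1-4\delta$.*

The bracket is the usual joint risk. Since $\hat\sigma\le1/2$, the second term can be bounded without knowing $h^*$. By Lemma 1, the same statistic $\hat\chi$ is controlled by every regular divergence. Taking $v_{h,h'}=0$ recovers the finite-sample bound of Theorem 1 (Appendix C).

At the other extreme, $\operatorname{Rem}(h)$ vanishes when all disagreement functions lie in $V$. This holds, for any loss, if the classifiers act on a fixed representation with $N$ values. It also holds under the total variation loss for a fixed deterministic $h$ and randomized $h'$ whose class probabilities $h'_y$ are linear in finitely many fixed bounded features. In that case $\ell(h,h')=1-\sum_y\mathbf 1[h=y]\,h'_y$.

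**Corollary 1 (square-root sample size).** *Consider a sequence of problems with $v_{h,h'}=\ell(h,h')\in V$, with $\chi^2(Q\|P)$ bounded, and with $N$, $m/\sqrt N$ and $n/(N\log N)$ tending to infinity. Let $h$ be deterministic and let $h^*$ be the ideal joint hypothesis. If $\epsilon,\delta\to0$ slowly enough, the right side of (3.3) is at most*
$$R_S(h)+\chi_{0,V}\sqrt{r(1-r)}+\lambda^*+o_{\mathbb P}(1),\qquad r=\min\{1/2,R_S(h)+R_S(h^*)\}.$$

This covers the example after Theorem 1, where the Rademacher bound is vacuous. Applying Lemma 2 at several scales extends the gain to infinite-dimensional classes.

**Corollary 2 (smooth classes).** *Let $0<\alpha<1/4$. Suppose that for each $j\ge0$, all functions $\ell(h,h')$ are within $A2^{-\alpha j}$, in supremum norm, of a space of bounded functions of dimension at most $A2^j$. For $n\ge2$ there is a statistic $\hat D$ such that, with probability at least $1-\delta$, all $h\in\mathcal H_0$ and $h^*\in\mathcal H$ satisfy*
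$$R_T(h)\le\hat R_S(h)+\hat D+\hat R_S(h^*)+R_T(h^*),\qquad\hat D\le C_{A,\alpha,\delta}\Big(\chi_0+m^{-2\alpha}+\Big(\frac{\log n}n\Big)^{\alpha}\Big).$$

A Hölder ball of smoothness $\alpha d$ on $[0,1]^d$ satisfies the hypothesis, using piecewise polynomials. Its Rademacher complexity under the uniform law has order $m^{-\alpha}$, so the target term is squared.

## 4. Revisiting the Choice of Divergence

We now ask whether any other bound could do better. Let $\mathcal X=\{1,\dots,N\}$, let $P$ be uniform and known, and let $\mathcal H$ contain all binary classifiers, with the zero-one loss. Take $h=f_s=0$ and fix $a\in(0,1)$.

If $f_t=\mathbf 1_A$ with $|A|\le aN$, then $h^*=f_t$ has $R_S(h^*)\le a$ and $R_T(h^*)=0$, while $R_T(h)=Q(A)$. The observed data do not depend on $A$. A valid bound must therefore be at least
$$G(Q)=\max_{|A|\le aN}Q(A).$$

**Definition 3 (certificate).** A *certificate* is a possibly randomized function $B$ of the $2m$ target points such that $\mathbb P_Q(B\ge G(Q))\ge0.9$ for every $Q$.

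### 4.1 The cost of each $f$-divergence

Let $\mathcal E_\phi(\rho)$ be the infimum of those $\xi\ge0$ for which some certificate satisfies $\mathbb P_Q(B\le a+\xi)\ge0.9$ whenever $D_\phi(Q\|P)\le\rho$.

**Theorem 3 (minimax optimality).** *Let $\phi$ be regular. There are $c,C>0$, depending only on $\phi$ and $a$, such that for $N\ge C$, $\sqrt N\le m\le N/\log^5N$ and $\rho\ge0$,*
$$c\min\Big\{1,\frac{\sqrt{\rho\,\omega}}{\log^4N}+\frac{N^{1/4}}{\sqrt m}\Big\}\le\mathcal E_\phi(\rho)\le C\min\Big\{1,\sqrt{\rho\,\omega\log N}+\frac{N^{1/4}}{\sqrt m}\Big\},$$
*where $\omega=\omega_\phi(N/m)$. The upper bound is attained by a certificate built from $\hat\chi$ that depends on neither $\phi$ nor $\rho$.*

Thus a small target sample inflates the divergence by the factor $\omega_\phi(N/m)$ of Table 1, up to logarithms. Only quadratic growth avoids this inflation.

**Corollary 3 (dichotomy).** *Let $\phi$ be regular and $m=\lceil N^\gamma\rceil$, with $1/2<\gamma<1$. Then*
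$$\lim_{\rho\downarrow0}\limsup_{N\to\infty}\mathcal E_\phi(\rho)=0\quad\text{if and only if}\quad\liminf_{x\to\infty}\phi(x)/x^2>0.$$

### 4.2 On the Pearson $\chi^2$ divergence

Every $f$-divergence is a function of the *profile* $\nu_Q=\frac1N\sum_i\delta_{Nq_i}$, the source law of the density ratio. We can find the best bound for each profile separately. Write $Q_N\to\nu$ if the ratios $Nq_i$ are uniformly bounded and $\nu_{Q_N}$ converges weakly to $\nu$. For compactly supported laws on $[0,\infty)$, define
$$\Gamma(\nu)=\inf_{y\ge0}\Big\{ay+\int(x-y)_+\,d\nu\Big\},\qquad\Gamma_K(\nu)=\sup\{\Gamma(\nu'):\nu'\text{ and }\nu\text{ share their first }K\text{ moments}\}.$$
The value $\Gamma(\nu)$ is the limit of $G(Q_N)$, and so is the best bound when $Q_N$ is known.

**Theorem 4 (exact optimum).** *Fix $K\ge2$ and let $N\to\infty$ with $N^{1-1/K}\ll m\ll N^{1-1/(K+1)}$. Let $\nu$ be compactly supported with mean one.*

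*(a) There are certificates $B_N$, not depending on $\nu$, such that $B_N\le\Gamma_K(\nu)+o_{\mathbb P}(1)$ whenever $Q_N\to\nu$.*

*(b) For any certificates $B_N$ and any $\eta>0$, some sequence $Q_N\to\nu$ satisfies*
$$\liminf_N\mathbb P_{Q_N}\big(B_N\ge\Gamma_K(\nu)-\eta\big)\ge0.9.$$

*(c) $\Gamma_2(\nu)=\min\{1,\ a+\sqrt{a(1-a)\operatorname{Var}(\nu)}\}$.*

The variance of $\nu_Q$ is $\chi^2(Q\|P)$. For $a\le1/2$, the value in (c) is therefore the bound of Corollary 1, capped at one. When $\sqrt N\ll m\ll N^{2/3}$, no valid method improves on it at any profile.

## 5. Related Work

**Adaptation theory.** The closest results are those of Acuna et al. (2021) and Wang & Mao (2024), with which Appendix C gives a comparison. The population inequality behind Corollary 1 is Cauchy–Schwarz, and Liu et al. (2026) give change-of-measure inequalities of this kind for general divergences. Our contribution is to certify it from $o(N)$ target points and to show that nothing better can be certified.

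**Testable learning.** Definition 3 follows the soundness requirement of testable learning under shift (Klivans et al., 2024) and the certifiers of Dughmi & Pour (2026). Gollakota et al. (2023), Bun et al. (2026) and Stavropoulos (2026) relate such tasks to Rademacher complexity, with a quadratic gap between the general upper and lower sample bounds. Theorem 2 reaches the square root of the linear dimension for every source distribution, and it tolerates a shift.

**Distribution testing.** On finite domains, Acharya et al. (2015) obtained $\chi^2$-tolerant identity tests. Daskalakis et al. (2018) showed that constant KL tolerance needs a nearly linear sample. Canonne et al. (2022) settled the TV case of the trade-off in Theorem 3, with better logarithmic factors, and asked for such trade-offs for other distances. Theorem 3 gives them in the sublinear range. Our measure $\mu$ extends two devices from these papers to general linear spaces: mixing with the uniform law, and normalizing by held-out counts.

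**Techniques.** Estimating a squared norm by a U-statistic, together with an estimate of its variance, is classical (Chen & Qin, 2010; Blanchard & Fermanian, 2021). Our lower bounds use moment matching (Raskhodnikova et al., 2009; Valiant, 2011; Wu & Yang, 2016). The thresholds $N^{1-1/K}$ for estimating power sums appear in Acharya et al. (2017). The multiscale argument in Corollary 2 follows Wasserstein testing (Do Ba et al., 2011; Deng et al., 2017), where the Lipschitz exponent already arises for exact identity tests.

## 6. Conclusions

An $f$-divergence adaptation bound does not need uniform convergence on the target. A skewed $\chi^2$ statistic replaces it on any linear part of the class, and its cost is optimal in the senses of Theorems 3 and 4.

The gain has limits. It uses a source sample larger than the dimension, and it concerns evaluating the bound rather than training a better classifier. Linear dimension cannot be replaced by VC dimension (Appendix C). The logarithmic gap in Theorem 3 remains open.

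# Supplementary Material

## A. Auxiliary results

**Lemma 3 (after Kiefer & Wolfowitz, 1960).** *There is a finitely supported probability measure $\pi$ with $v(x)^2\le2N\pi v^2$ for all $v\in V$ and all $x$.*

*Proof.* Let $b(x)\in\mathbb R^N$ list a basis of $V$. The vectors $b(x)$ are bounded and span $\mathbb R^N$. Let $A\succ0$ maximize the determinant on the closed convex hull of the matrices $b(x)b(x)^\top$. Differentiating $\log\det$ from $A$ toward $b(x)b(x)^\top$ gives $b(x)^\top A^{-1}b(x)\le N$. Choose a finitely supported $\pi$ with $\pi bb^\top\succeq A/2$, and apply Cauchy–Schwarz. ∎

**Lemma 4 (norm of a mean).** *Let $Z$ be a fixed bounded function with covariance $\Sigma$ under $Q$. With probability at least $1-\delta$,*
$$\big|\operatorname{est}(Z)-\|QZ\|\big|\le7\sqrt{\|\Sigma\|_F/k}.$$

*Proof.* Put $\theta=\|QZ\|$ and $b^2=\|\Sigma\|_F/k$. The average $U$ over the pairs in one block has mean $\theta^2$ and variance
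$$\frac4k\langle QZ,\Sigma\,QZ\rangle+\frac{2\|\Sigma\|_F^2}{k(k-1)}\le4b^2(\theta^2+b^2).$$
By Chebyshev's inequality, $|U_+-\theta^2|\le6b\sqrt{\theta^2+b^2}$ with probability at least $8/9$. On this event:

- If $\theta\ge2b>0$, then $|\sqrt{U_+}-\theta|\le|U_+-\theta^2|/\theta\le7b$.
- Otherwise, $|\sqrt{U_+}-\theta|\le|U_+-\theta^2|^{1/2}\le4b$.

By Hoeffding's inequality, the probability that at least half the blocks fail is at most $\exp(-2g(7/18)^2)\le\delta$. ∎

For a law $\nu$ on $[0,\infty)$, draw $W_1,\dots,W_N$ i.i.d. from $\nu$, with average $\bar W$. Set $Q_W(i)=W_i/(N\bar W)$, or $Q_W=P$ if $\bar W=0$. Let $\mathbb M_\nu$ be the resulting marginal law of the $2m$ target points. Put $t=8m/N$, and let $\Pi_\nu$ be the law of a Poisson variable with random mean $tW_1$.

**Lemma 5 (indistinguishable priors).** *We have*
$$\mathrm{TV}(\mathbb M_{\nu_0},\mathbb M_{\nu_1})\le\mathrm{TV}(\Pi_{\nu_0}^{\otimes N},\Pi_{\nu_1}^{\otimes N})+\frac2m+\sum_{j=0,1}\mathbb P_{\nu_j}(\bar W<1/2).$$
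*If both laws live on $[0,M]$ and share their first $K$ moments, the first term on the right is at most $N\sum_{l>K}(2tM)^l/l!$.*

*Proof.* Given $W$, take $\mathrm{Poisson}(tW_i)$ copies of each point $i$ and order all copies at random. This gives a $\mathrm{Poisson}(8m\bar W)$ number of i.i.d. draws from $Q_W$. If $\bar W\ge1/2$, there are fewer than $2m$ of them with probability at most $1/m$, by Chebyshev's inequality. Keeping the first $2m$ proves the first claim.

For the second claim, use
$$e^{-z}\frac{z^j}{j!}=\sum_{l\ge j}(-1)^{l-j}\binom lj\frac{z^l}{l!}$$
with $z=tW_1$. The terms with $l\le K$ cancel between the two laws. Sum the absolute values of the others over $j$, then use subadditivity of TV over the $N$ coordinates. ∎

**Lemma 6 (matching moments).** *Let $K\ge2$ and $M\ge K^4$, and let $\tau$ be a law on $[0,2]$ with mean one. There are nonnegative measures $\sigma_+,\sigma_-$ on $[M/K^2,M]$, of common mass $w\le9K^4\operatorname{Var}(\tau)/M^2$, such that*
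$$\nu_0=\frac{\delta_1+\sigma_+}{1+w}\quad\text{and}\quad\nu_1=\frac{\tau+\sigma_-}{1+w}$$
*share their first $K$ moments.*

*Proof.* Let $p$ be a polynomial of degree at most $K$ with $|p|\le1$ on $[M/K^2,M]$. By the extremal property of the Chebyshev polynomial $T_K$, on $[0,M]$ we have
$$|p|\le T_K\Big(\frac{K^2+1}{K^2-1}\Big)\le\Big(\frac{K+1}{K-1}\Big)^K\le9.$$
Markov's polynomial inequality on $[0,M]$ states that $\|p'\|_\infty\le(2K^2/M)\|p\|_\infty$. Applying it twice gives $|p''|\le36K^4/M^2$. By Taylor's formula,
$$|\tau p-p(1)|\le18K^4\operatorname{Var}(\tau)/M^2.$$
By the Hahn–Banach and Riesz theorems, the functional $p\mapsto\tau p-p(1)$ is represented by a signed measure on $[M/K^2,M]$ whose norm is at most this quantity. Its total mass is zero. Take $\sigma_\pm$ to be its positive and negative parts. ∎

## B. Proofs

**Proof of Lemma 1.** Cauchy–Schwarz gives, for every bounded $v$,
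$$|(Q-P)v|\le\chi_\beta\sqrt{(P+\beta Q)v^2}.\tag{B.1}$$
Together with monotonicity in $\beta$, this proves the first claims.

By convexity, $\phi(x)/x$ is nondecreasing on $[1,\infty)$. Hence, for $x\ge M\ge2$,
$$\frac{x^2}{\phi(x)}\le\frac xM\cdot\frac{M^2}{\phi(M)}\le\frac xM\,\omega_\phi(M).\tag{B.2}$$
This gives $\omega_\phi(tM)\le t\omega_\phi(M)$.

Now take $M=1/\beta$ and compare the generators on three intervals.

- On $[0,2]$, $\phi_\beta(x)\le(x-1)^2\le\phi(x)/c$, and $\omega_\phi(M)\ge4/\phi(2)$.
- On $[2,M]$, $\phi_\beta(x)\le x^2\le\omega_\phi(M)\phi(x)$.
- For $x>M$, $\phi_\beta(x)\le Mx\le\omega_\phi(M)\phi(x)$, by (B.2).

Thus $\phi_\beta\le C_\phi\omega_\phi(M)\phi$. The slopes at infinity obey the same inequality, and integration finishes the proof. ∎

**Proof of Lemma 2.** *Validity.* Condition on the source sample and on the first half of the target sample, so that $\psi$ is fixed. Since $\mu\ge\epsilon\pi$,
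$$\|\psi(x)\|^2=\sup_{v\ne0}\frac{v(x)^2}{\mu v^2}\le L.$$
Put $\theta=\|Q\psi-\hat P\psi\|$ and $s=\|Q\psi\psi^\top\|_F$.

A covariance is dominated by the corresponding second-moment matrix, so its Frobenius norm is no larger. For $\psi-\hat P\psi$, that norm is thus at most $s$. For $\psi\psi^\top$, its square is at most
$$\mathbb E\langle\psi(X),\psi(X')\rangle^4\le L^2\,\mathbb E\langle\psi(X),\psi(X')\rangle^2=L^2s^2,$$
where $X,X'$ are independent draws from $Q$. By Lemma 4, with probability at least $1-2\delta$,
$$|\operatorname{est}(\psi-\hat P\psi)-\theta|\le7\sqrt{s/k},\qquad|\operatorname{est}(\psi\psi^\top)-s|\le7\sqrt{Ls/k}\le\frac s2+\frac{25L}k.$$
It follows that $s\le\bar s\le3s+100L/k$, and therefore
$$\theta\le\hat\chi\le\theta+14\sqrt{3s/k}+140\sqrt L/k.\tag{B.3}$$

If $v\in V$ and $0\le v\le1$, then $v-\hat Pv$ lies in $V$ and has absolute value at most one. Hence
$$|(Q-\hat P)v|\le\theta\sqrt{\mu(v-\hat Pv)^2}\le\theta\sqrt{\operatorname{Var}_{\hat P}(v)+\beta+\epsilon}.$$
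This proves (3.1).

*Size.* Let $\bar\mu=P+\beta Q+\epsilon\pi$, and let $\bar\psi$ be an orthonormal basis of $V$ for $\bar\mu$. Again $\|\bar\psi\|^2\le L$. The matrix $\mu\bar\psi\bar\psi^\top$ has mean $I$. After splitting its deterministic part into small pieces, it is a sum of independent positive semidefinite matrices of norm at most $R=L/n_0$.

For such a sum, the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P(\lambda_{\min}\le1-\epsilon)\le Ne^{-\epsilon^2/(2R)}=\delta.$$
Outside this event,
$$\bar\mu v^2\le(1-\epsilon)^{-1}\mu v^2\quad\text{for all }v\in V.\tag{B.4}$$

Next, $P\|\bar\psi\|^2\le N$, so $\mathbb E\|\hat P\bar\psi-P\bar\psi\|\le\sqrt{N/n}$. Changing one source point changes this norm by at most $2\sqrt L/n$. By McDiarmid's inequality, with probability at least $1-\delta$ the norm is at most
$$\sqrt{N/n}+\sqrt{2L\log(1/\delta)/n}\le3\sqrt{N\log(1/\delta)/(\epsilon n)}.$$
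We have $\theta=\sup\{(Q-\hat P)v:v\in V,\ \mu v^2\le1\}$ and $(1-\epsilon)^{-1/2}\le1+\epsilon$. So (B.4) yields
$$\theta\le(1+\epsilon)\Big(\chi_{\beta,V}+3\sqrt{N\log(1/\delta)/(\epsilon n)}\Big).\tag{B.5}$$

It remains to bound $s$. By (B.4), $(P+\beta Q)\psi\psi^\top\preceq2I$. For any matrix $A$ with $\|A\|_F\le1$,
$$(P+\beta Q)(\psi^\top A\psi)^2\le L\,(P+\beta Q)\|A\psi\|^2\le2L.$$
Applying (B.1) to $\psi^\top A\psi$ and maximizing over $A$ gives $\|(Q-P)\psi\psi^\top\|_F\le\chi_\beta\sqrt{2L}$. Also $\|P\psi\psi^\top\|_F\le2\sqrt N$. Thus
$$s\le2\sqrt N\,(1+\chi_\beta/\sqrt\epsilon).$$
Substituting this and (B.5) into (B.3) proves (3.2). ∎

**Proof of Theorem 2.** The triangle inequality gives
$$R_T(h)\le R_T(h^*)+Q\ell(h,h^*),\qquad\hat P\ell(h,h^*)\le\hat R_S(h)+\hat R_S(h^*).$$
With $v=v_{h,h^*}$ and $u=u_{h,h^*}$,
$$(Q-\hat P)\ell(h,h^*)=(Q-\hat P)v+(\hat Q-\hat P)u+(Q-\hat Q)u.$$
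The first term is bounded by (3.1). The second is at most the first term of $\operatorname{Rem}(h)$. By the Rademacher bound (Mohri et al., 2018, Theorem 3.3), with probability at least $1-\delta$ the third is at most the last two terms of $\operatorname{Rem}(h)$, uniformly over $\mathcal U$.

Finally, suppose $\hat R_S(h')\le\hat R_S(h^*)$. Then $z=\hat Pv_{h,h'}\le\hat R_S(h)+\hat R_S(h^*)$, and $\operatorname{Var}_{\hat P}(v_{h,h'})\le z(1-z)\le\hat r(1-\hat r)$. ∎

**Proof of Corollary 1.** Choose $\epsilon,\delta\to0$ so that $n\ge n_0$ and $\kappa/\sqrt\epsilon\to0$. The last term of (3.2) is at most $5\epsilon/2$. By Lemma 1, $\hat\chi\le\chi_{0,V}+o_{\mathbb P}(1)$. The empirical source risks of $h$ and $h^*$ differ from their means by $o_{\mathbb P}(1)$, and $\operatorname{Rem}(h)=0$. ∎

**Proof of Corollary 2.** Constants here depend on $A,\alpha,\delta$. If $m$ or $n$ is below a constant, take $\hat D=1$.

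Otherwise, add the constants and take cumulative sums of the given spaces. This gives nested spaces $V_j$ of dimension at most $C2^j$. Let $J$ be the largest integer with $2^J\le c\min\{m^2,n/\log n\}$. Apply Lemma 2 to $V_0,\dots,V_J$ with $\epsilon=1/2$ and $\delta_j=\delta2^{j-J}/8$. Its conditions hold for small $c$, and $\sum_j4\delta_j\le\delta$.

We have $\kappa_j\le C(J-j+1)2^{j/2}/m\le C$. Using $\sqrt{\kappa_j\chi_0}\le\kappa_j+\chi_0$ in (3.2) gives
$$\hat\chi_j\le C\chi_0+C\sqrt{J-j+1}\,\big(2^{j/4}m^{-1/2}+2^{j/2}n^{-1/2}\big).$$

Let $v_j\in V_j$ approximate $\ell(h,h^*)$, and set $v_{-1}=0$. Then $\|v_j-v_{j-1}\|_\infty\le C2^{-\alpha j}$. Rescaling these differences to $[0,1]$, applying (3.1) and summing gives
$$(Q-\hat P)\ell(h,h^*)\le\hat D:=C\sum_{j\le J}2^{-\alpha j}\hat\chi_j+C2^{-\alpha J}.$$
Because $\alpha<1/4$, the sampling errors sum to at most a constant times their value at $j=J$. Hence $\hat D\le C(\chi_0+2^{-\alpha J})$. Conclude with the triangle inequality, as in Theorem 2. ∎

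**Proof of Theorem 3.** Constants here depend on $\phi$ and $a$.

*Upper bound.* Use $V=\mathbb R^N$, $\epsilon=1/2$, $\delta=1/50$ and a simulated source sample. By (3.1),
$$B=\min\{1,\ a+\mathrm{TV}(\hat P,P)+2\hat\chi\}$$
is a certificate. Take $n$ large enough to make the source errors negligible. Since $\kappa\le C\sqrt N/m\le C$, (3.2) gives, with probability at least $0.9$,
$$B\le a+C\big(\chi_\beta+N^{1/4}/\sqrt m\big).\tag{B.6}$$
Here $1/\beta\le C(N/m)\log N$, so Lemma 1 gives $\chi_\beta^2\le C\rho\,\omega\log N$.

*Reduction for the lower bound.* Suppose two laws $\nu_0,\nu_1$ satisfy:

1. $\mathrm{TV}(\mathbb M_{\nu_0},\mathbb M_{\nu_1})\le0.1$.
2. Under $\nu_0$, $D_\phi(Q_W\|P)\le\rho$ with probability at least $0.9$.
3. Under $\nu_1$, $G(Q_W)\ge a+\xi/2$ with probability at least $0.9$.

Then $\mathcal E_\phi(\rho)\ge\xi/2$. Otherwise, for some certificate, the event $\{B<a+\xi/2\}$ would have probability at least $0.81$ under $\mathbb M_{\nu_0}$ and at most $0.19$ under $\mathbb M_{\nu_1}$, contradicting property 1.

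Let $\tau_\xi$ put mass $a$ at $1+\xi/a$ and mass $1-a$ at $1-\xi/(1-a)$. It has mean one and variance $\xi^2/(a(1-a))$. For small $\xi$ it lives on $[1/2,2]$. Both constructions below have $\bar W\ge1/2$ surely.

*The sampling term.* Take $\xi=cN^{1/4}/\sqrt m$, $\nu_0=\delta_1$ and $\nu_1=\tau_\xi$. For independent $W,W'\sim\tau_\xi$, and since $t\le1$,
$$1+\chi^2(\Pi_{\nu_1}\|\Pi_{\nu_0})=\mathbb E\,e^{t(W-1)(W'-1)}\le1+t^2\operatorname{Var}(\tau_\xi)^2.$$
The $N$-fold products thus have $\chi^2$ divergence at most $\exp(Cm^2\xi^4/N)-1$. Property 1 follows from Lemma 5 for small $c$. Property 2 holds because $Q_W=P$.

Under $\nu_1$, with probability at least $0.9$, the fraction of points with the larger value is $a+O(N^{-1/2})$ and $\bar W=1+O(N^{-1/2})$. Choosing $A$ among those points gives $G(Q_W)\ge a+\xi-CN^{-1/2}$. Since $\xi\ge cN^{-1/4}$, property 3 follows for large $N$.

*The divergence term.* Let $K=\lceil\log N\rceil$. We may assume $\sqrt{\rho\omega}/K^4\ge N^{-1/4}$, since otherwise the sampling term dominates. Set $\xi=c\min\{1,\sqrt{\rho\omega}/K^4\}$.

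Let $x_*\in[2,N/m]$ attain the maximum defining $\omega$, and let $M=\max\{x_*,K^4\}$. For large $N$, $M\le N/m$. We claim that
$$\phi(M)/M^2\le CK^4/\omega.\tag{B.7}$$
This is immediate if $M=x_*$. Otherwise $\omega\le2x_*/\phi(2)\le CK^4$, while $\phi(M)/M^2\le C$ by regularity.

Take $\nu_0,\nu_1$ from Lemma 6 with $\tau=\tau_\xi$. Since $2tM\le16$ and $N\sum_{l>K}16^l/l!\to0$, Lemma 5 gives property 1.

Call a point *exceptional* if its value $W_i$ was drawn from $\sigma_\pm$. By Markov's inequality, under either prior the exceptional fraction is at most $100w$ with probability at least $0.99$. Also $wM\le C\xi^2K^4/M\le C\xi^2$.

Under $\nu_0$, on this event, $1\le\bar W\le1+100wM\le2$. Ordinary points have density ratio $1/\bar W$, and convexity gives $\phi(1/\bar W)\le2\phi(1/2)(1-1/\bar W)\le CwM$. Exceptional points have ratio in $[1,M]$. Using $\phi(M)\ge M\phi(2)/2$ and (B.7),
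$$D_\phi(Q_W\|P)\le CwM+100w\,\phi(M)\le C\xi^2K^4\frac{\phi(M)}{M^2}\le\frac{C\xi^2K^8}\omega\le\rho$$
for small $c$. This is property 2.

Under $\nu_1$, apply Chebyshev's inequality to the ordinary points, whose values are at most $2$. With probability at least $0.9$, the fraction of points with value $1+\xi/a$ is at least $a-w-CN^{-1/2}$, and $\bar W\le1+100wM+CN^{-1/2}$. Hence
$$G(Q_W)\ge a+\xi-C(\xi^2+N^{-1/2})\ge a+\xi/2$$
for small $c$ and large $N$. This is property 3. The larger of the two lower bounds gives the theorem. ∎

**Proof of Corollary 3.** If the lower limit is positive, then $\omega_\phi$ is bounded. By (B.6) and Lemma 1, $\mathcal E_\phi(\rho)\le C\sqrt\rho+o(1)$.

Otherwise, fix $K\ge2$ with $(K+1)(1-\gamma)>1$, and a small constant $\xi>0$. Given $\rho>0$, choose a constant $M\ge K^4$ with $C\xi^2K^4\phi(M)/M^2\le\rho$. The last construction in the proof of Theorem 3 has properties 2 and 3 with these parameters. It also has property 1, because $Nt^{K+1}\to0$. Thus $\liminf_N\mathcal E_\phi(\rho)\ge\xi/2$ for every $\rho>0$. ∎

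**Proof of Theorem 4.** The functional $\Gamma$ is an infimum of affine functionals with $1$-Lipschitz integrands. It is therefore concave, and $1$-Lipschitz for the Wasserstein-1 distance. Moreover,
$$G(Q)\le\Gamma(\nu_Q)\le G(Q)+\max_iq_i.\tag{B.8}$$
The left inequality follows from $x\le y+(x-y)_+$. For the right one, take $y$ to be the $(\lfloor aN\rfloor+1)$-th largest ratio.

*(a)* Let $S_j=\sum_iq_i^j$, so that the $j$-th moment of $\nu_Q$ is $N^{j-1}S_j$. Let $\hat S_j$ be the fraction of $j$-subsets of the sample whose points all coincide. It is unbiased for $S_j$.

Two such subsets that share $l\ge1$ indices both coincide with probability $S_{2j-l}\le S_j^{2-l/j}$. Also $S_j\ge N^{1-j}$. Hence, uniformly in $Q$ and for $2\le j\le K$,
$$\frac{\operatorname{Var}\hat S_j}{S_j^2}\le C_K\sum_{l=1}^j\Big(\frac{N^{1-1/j}}m\Big)^l\to0.$$
So there is a deterministic sequence $\eta_N\to0$ such that, with probability at least $1-\eta_N$, the law $\nu'=\nu_Q$ satisfies
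$$\Big|N^{j-1}\hat S_j-\int x^j\,d\nu'\Big|\le\eta_N\int x^j\,d\nu'\qquad(2\le j\le K).$$

Let $B_N$ be the supremum of $\Gamma(\nu')$ over compactly supported laws of mean one that satisfy these inequalities. Set $B_N=1$ if there is no such law or if $\eta_N>0.1$. By (B.8), $B_N$ is a certificate. If $Q_N\to\nu$, then on the event above the first $K$ moments of all feasible laws converge uniformly to those of $\nu$.

It remains to show that $\limsup_i\Gamma(\nu_i)\le\Gamma_K(\nu)$ whenever the first $K$ moments of $\nu_i$ converge to those of $\nu$. The moment vectors of compactly supported laws on $[0,\infty)$ form a convex subset of $\mathbb R^K$. On this set, $\Gamma_K$ is finite and concave. It is thus continuous at interior points, which proves the claim there.

At a boundary point, a supporting hyperplane gives a nonconstant polynomial $p$ of degree at most $K$, with $p\ge0$ on $[0,\infty)$ and $\nu p=0$. The sequence $\nu_i$ is tight, and $\nu_ip\to0$. Any weak limit point $\nu'$ therefore has $\nu'p=0$. By uniform integrability, it shares the moments of order $0,\dots,K-1$ with $\nu$.

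Both $\nu$ and $\nu'$ live on the at most $K$ zeros of $p$, so $\nu'=\nu$ by invertibility of the Vandermonde matrix. Since second moments are bounded, $\nu_i\to\nu$ in Wasserstein-1 distance. Thus $\Gamma(\nu_i)\to\Gamma(\nu)\le\Gamma_K(\nu)$.

*(b)* Choose $\nu'$ with the same first $K$ moments as $\nu$ and with $\Gamma(\nu')>\Gamma_K(\nu)-\eta/2$. Since $Nt^{K+1}\to0$, Lemma 5 gives $\mathrm{TV}(\mathbb M_\nu,\mathbb M_{\nu'})\to0$.

Under $\nu'$, the law of large numbers and (B.8) give $G(Q_W)\to\Gamma(\nu')$ in probability. The event $\{B_N\ge\Gamma_K(\nu)-\eta\}$ thus has probability at least $0.9-o(1)$ under $\mathbb M_{\nu'}$, and hence under $\mathbb M_\nu$.

Under $\nu$, with probability $1-o(1)$, we have $\bar W\ge1/2$ and $\nu_{Q_W}$ is within $o(1)$ of $\nu$ in Wasserstein-1 distance. By averaging, some such $W$ gives the event conditional probability at least $0.9-o(1)$. Take $Q_N=Q_W$.

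*(c)* Let $W\sim\nu'$ have the same mean and variance as $\nu$. Taking $y=0$ gives $\Gamma(\nu')\le1$. Let $U$ indicate an upper tail of $W$ of probability $a$, with ties broken at random. Then
$$\Gamma(\nu')=\mathbb E[WU]=a+\operatorname{Cov}(W,U)\le a+\sqrt{a(1-a)\operatorname{Var}(\nu)}.$$
If $\operatorname{Var}(\nu)\le(1-a)/a$, the law $\tau_\xi$ with this variance attains equality. Otherwise, the mean-one law on $\{0,1+\operatorname{Var}(\nu)\}$ has this variance and has $\Gamma=1$. ∎

## C. Connection to earlier bounds

**The bound of Acuna et al.** Take $v_{h,h'}=0$. The term $(Q-\hat P)v$ in the proof of Theorem 2 vanishes, so the $\hat\chi$ term may be deleted from (3.3). Since $\phi(1)=0$ implies $\phi^*(z)\ge z$,
$$\sup_{h'}(\hat Q-\hat P)\ell(h,h')\le D^\phi_{h,\mathcal H}(\hat P\|\hat Q).$$
Apply Hoeffding's inequality to $R_T(h^*)$. For $2m=n$, with probability at least $1-\delta$,
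$$R_T(h)\le\hat R_S(h)+D^\phi_{h,\mathcal H}(\hat P\|\hat Q)+\hat\lambda^*+2\mathfrak R_T(\ell\circ\mathcal H)+2\sqrt{\log(2/\delta)/(2n)}.$$
For $\delta\le1/3$, this implies the finite-sample bound in Theorem 1.

**The bound of Wang & Mao.** Their discrepancy $D$ is the supremum of $Qv-P\phi^*(v)$ over affine functions $v$ of the disagreements $\ell(h,h')$. For $\phi(x)=(x-1)^2$, their explicit population bound is $R_S(h)+\sqrt D+\lambda^*$.

Suppose these affine functions fill $V$, as they do for randomized binary classifiers on a finite representation and deterministic $h$. Then $\phi^*(z)\le z+z^2/4$ gives $\chi_{0,V}^2\le D$. Corollary 1 thus certifies a discrepancy term of at most $\sqrt D/2$ from $m\gg\sqrt N$ target points, whereas their finite-sample bounds contain a target Rademacher complexity.

For a larger space $V$, the quantity $\chi_{0,V}^2$ can exceed $D$, although it never exceeds $\chi^2(Q\|P)$. A union bound allows one to use the best of finitely many splittings, including $v_{h,h'}=0$.

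**VC dimension does not suffice.** Let $\mathcal H$ be the parities on $\{0,1\}^d$, a class of VC dimension $d$. Let $P$ be uniform and $h=f_s=0$. For a nonzero parity $f_t$, let $Q$ be uniform on $\{f_t=1\}$. Then $\lambda^*\le1/2$ and $R_T(h)=1$.

Distinct nonzero parities are pairwise independent under $P$. The uniform mixture of the laws of the $2m$ target points therefore has $\chi^2$ divergence $(2^{2m}-1)/(2^d-1)$ from $P^{\otimes2m}$. If $2m\le d-10$, the total variation distance is at most $1/64$. Any bound that is valid with probability $0.9$ whenever $\lambda^*\le1/2$ is then vacuous with probability at least $0.88$, even when $Q=P$.
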